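\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\hypersetup{colorlinks=true,citecolor=blue}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\FS}{F_{\mathcal S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Does Multi-Epoch Training Make the Residuals Sparse?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Qian, Li and Jin analyze multi-epoch stochastic gradient descent (SGD) under the assumption that the vector of training residuals is approximately sparse. We show that SGD can create this sparsity by itself, and we determine how much. Consider least squares with $n$ random unit inputs in dimension $d=n^{\beta}$, $\beta>1$, trained with replacement at a learning rate $\eta\in(0,2)\setminus\{1\}$. From any initialization, once the number of epochs is much larger than $\log n$, the effective sparsity of the residuals is $n^{\max(2-\beta,0)+o(1)}$. The sorted losses follow a Zipf law with exponent $\beta$, and a bounded number of examples carry almost all of the training loss. We also obtain the almost sure convergence rate, which is $\beta(1-|1-\eta|^{2/\beta})+o(1)$ per epoch and is strictly faster than the rate of the expected loss. For the randomized Kaczmarz method ($\eta=1$) it is $\log d/\log n+o(1)$, against $1+o(1)$ in expectation. The results for $\eta\ne1$ extend to non-convex least squares, including two-layer networks of polynomial width.
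\end{abstract}

\section{Introduction}
Given training examples $(\x_1,y_1),\dots,(\x_n,y_n)$ and a prediction function $f$, we study the problem
\begin{align}\label{prob}
\min_{\w}\ \FS(\w):=\frac1{2n}\sum_{i=1}^n r_i(\w)^2,\qquad r_i(\w):=f(\w;\x_i)-y_i,
\end{align}
for models large enough to fit the data. Stochastic gradient descent (SGD) draws independent uniform indices $i_k\in[n]$ and sets
\begin{align}\label{sgd}
\w_{k+1}=\w_k-\eta\, r_{i_k}(\w_k)\nabla f(\w_k;\x_{i_k}).
\end{align}
An epoch consists of $n$ iterations. We write $\rr_k=(r_i(\w_k))_{i\le n}$ for the {\bf residual vector}.

Much is known about the size of $\rr_k$. For linear models, \eqref{sgd} is a form of the randomized Kaczmarz method, whose expected error decays geometrically~\citep{SV}. There are also worst-case bounds on the expected loss of the last iterate~\citep{DD,SK}, and exact limits over bounded numbers of epochs when the dimension is proportional to $n$~\citep{PLPP,FW}. Less is known about the shape of $\rr_k$. To explain the benefit of additional epochs, \citet{XQLJ} assume that $\|\rr_k\|_1\le\sqrt s\,\|\rr_k\|_2$ with $s\ll n$ after the first epoch. They give no mechanism that would produce such residuals, and a typical initialization has $s$ of order $n$. This leads to our question:
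\begin{center}
\bf Does SGD make the residuals sparse, even when no example is harder than another?
\end{center}

We show that it does. For random unit inputs in dimension $d=n^\beta$ with $\beta>1$, the residuals reach sparsity $\max(1,n^2/d)$ up to a factor $n^{o(1)}$. This exponent depends on neither the labels nor the learning rate $\eta\in(0,2)\setminus\{1\}$. The $m$-th largest loss is a fraction $m^{-\beta}n^{o(1)}$ of the total, and $O(1)$ examples carry $99\%$ of it. The cause is sampling with replacement: without replacement, dense residuals stay dense for polynomially many epochs. The same analysis gives the rate at which $\log\FS$ decreases per epoch on a typical run. It lies strictly between two familiar rates:
\begin{align}\label{rates}
\underbrace{1-|1-\eta|^2}_{\text{expected loss}}\ <\
\underbrace{\beta\big(1-|1-\eta|^{2/\beta}\big)}_{\text{typical run}}\ <\
\underbrace{-2\log|1-\eta|}_{\text{without replacement}}.
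\end{align}
In particular, no bound on the expected loss can give the correct exponent.

The closest work on the rate is that of \citet{AWL}. They compute the exponent of the mean squared error of the Kaczmarz method and observe that the typical, or quenched, exponent is better, but they give only an approximation to the latter. \citet{CP} prove almost sure rates for independent random measurements. \citet{CE} show that the sign of the corresponding Lyapunov exponent decides which minima SGD can reach. To our knowledge, the value of this exponent for a fixed overparameterized random sample was not known, and neither was the shape of the residuals. That shape also governs the gain from greedy sampling~\citep{HN}. Our power law is across examples in a single run, unlike the heavy tails of the stationary law of the parameters found by \citet{GSZ}.

The mechanism is related to freezing in directed polymers~\citep{DS,CD} and to condensation in models of random growth with redistribution~\citep{BM,BBL}. The variational form of our rate is familiar from that literature, and our upper bound on the loss uses the fractional moment method~\citep{KP}. The main difficulty is the lower bound. The interactions between examples have both signs and are fixed throughout training, so their contributions could cancel. We rule this out by inserting extra visits to one example, in the spirit of the Littlewood--Offord lemma~\citep{Er}.

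\section{Preliminaries and Notations}
Let $K$ be the Gram matrix, $K_{ij}=\langle\nabla f(\w_0;\x_i),\nabla f(\w_0;\x_j)\rangle$, and let $E=K-I$. In the main text $f$ is linear in $\w$, so that
\begin{align}\label{lin}
\rr_{k+1}=\rr_k-\eta\, r_{k,i_k}K\e_{i_k}.
\end{align}
Non-convex models are treated in Appendix~\ref{app:nc}. We write $\|\uu\|_q=(\sum_i|u_i|^q)^{1/q}$ for all $q>0$, and $\|\cdot\|$ for the Euclidean or operator norm. The $m$-th largest of the numbers $|u_i|$ is $|\uu|_{(m)}$.

\begin{definition}
The effective sparsity of $\rr\neq0$ is $s(\rr)=\|\rr\|_1^2/\|\rr\|^2$. Its $m$-th loss share is $\pi_m(\rr)=|\rr|_{(m)}^2/\|\rr\|^2$. A vector is $(m,h)$-spread if at least $m$ of its coordinates have modulus at least $h$.
\end{definition}
Thus $s(\rr)$ is the smallest $s$ for which $\rr$ meets the assumption of \citet{XQLJ}. We consider sequences of problems indexed by $n\to\infty$ under the following deterministic condition.

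\begin{ass}\label{ass}
There are constants $\beta>1$ and $c_0\in(0,1)$ such that:
\begin{itemize}
\item[(i)] $\kappa:=\|E\|=n^{(1-\beta)/2+o(1)}$;
\item[(ii)] $\|E\uu\|_1\ge c_0\kappa\sqrt n\,\|\uu\|$ for every $\uu$ with at most $c_0n$ nonzero coordinates.
\end{itemize}
\end{ass}
Part (i) says that examples interact weakly, and part (ii) says that any small group of examples affects many others. With probability tending to one, both hold for independent uniform unit inputs in dimension $d=n^{\beta+o(1)}$ (Proposition~\ref{prop} in Appendix~\ref{app:ex}).

The learning rate $\eta\in(0,2)$ is fixed, and we put
\[
b=1-\eta,\qquad a=|b|,\qquad p=\frac2\beta,\qquad \gamma=\frac{1-a^p}{p},\qquad \varepsilon=\frac{\kappa}{\sqrt n}=n^{-1/p+o(1)}.
\]
Constants $c,C>0$ do not depend on $n$, and $n$ is always large. ``With high probability'' (w.h.p.) means with probability tending to one. We write $A\lesssim B$ for $A\le n^{o(1)}B$ with a deterministic $o(1)$. To show that this holds w.h.p., it suffices to show $\Pb(A\le n^\delta B)\to1$ for each fixed $\delta>0$. Our estimates hold for arbitrary sequences of nonzero initial vectors. They are therefore uniform in the initial vector, and the Markov property lets us apply them at later times.

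\section{Main Results}
We first describe the shape of the residuals.

\begin{thm}[Sparse Residuals]\label{thm:sparse}
Let Assumption~\ref{ass} hold, let $\eta\ne1$ and $\rr_0\ne0$, and let $k=k_n$ satisfy $k/(n\log n)\to\infty$.
\begin{itemize}
\item[(i)] W.h.p., $s(\rr_k)=n^{\max(2-\beta,0)+o(1)}$.
\item[(ii)] For each $\delta>0$, w.h.p., $\pi_m(\rr_k)=m^{-\beta}n^{o(1)}$ uniformly in $1\le m\le n^{1-\delta}$.
\item[(iii)] For each $\delta>0$ there is a constant $M$ such that, for all large $n$,
\[
\Pb\big(\pi_1(\rr_k)+\dots+\pi_M(\rr_k)\ge1-\delta\big)\ge1-\delta .
\]
If $\beta>2$, then $s(\rr_k)$ is bounded in probability.
\end{itemize}
\end{thm}

There is no upper restriction on $k$, so Theorem~\ref{thm:sparse} describes the permanent state of training. Next we give the speed of training in this state.

\begin{thm}[Typical Rate]\label{thm:rate}
Let Assumption~\ref{ass} hold and let $\rr_0\neq0$. If $\eta=1$, suppose also that $K_{ii}=1$ and $|K_{ij}|\ge n^{-C}$ for all $i,j$. Define
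\[
\lambda_k=-\frac nk\log\frac{\FS(\w_k)}{\FS(\w_0)},\qquad \lambda=2\gamma=\beta\big(1-|1-\eta|^{2/\beta}\big).
\]
If $k/(n\log n)\to\infty$, then $\lambda_k\to\lambda$ in probability. Moreover, there is a sequence $\delta_n\to0$ such that for each large $n$, almost surely on $\{\rr_1\ne0\}$, every limit point of $\lambda_k$ as $k\to\infty$ is within $\delta_n$ of $\lambda$.
\end{thm}
{\bf Remark.} The event $\rr_1=0$ is impossible for $\eta\ne1$ and has probability at most $1/n$ for $\eta=1$. By \eqref{energy} below, the expected loss has rate $1-a^2+o(1)$. The function $\beta\mapsto\beta(1-a^{2/\beta})$ is strictly increasing, which gives \eqref{rates}. For example, on $n$ random equations in $n^3$ unknowns, the error of the randomized Kaczmarz method decays asymptotically three times as fast as its mean square indicates.

Finally, we show that the sampling scheme matters.

\begin{thm}[Without Replacement]\label{thm:wor}
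Let Assumption~\ref{ass}(i) hold, let $\eta\ne1$ and $\rr_0\ne0$, and let each epoch visit every example once, in any order. Then $\lambda_{nt}=-2\log a+o(1)$ uniformly in integers $t\ge1$. If $t\kappa\log n\to0$, then $s(\rr_{nt})=s(\rr_0)+o(n)$.
\end{thm}

{\bf Remark.} Here is an informal account of the exponent $\gamma$. For $\eta\ne1$, let
\[
\rho=\log(1/a),\qquad \Phi(v)=1-v+v\log v .
\]
Over $t$ epochs, a fraction about $e^{-\Phi(v)t}$ of the examples are visited at a rate $v<1$. Their residuals shrink only by $e^{-v\rho t}$, and such examples exist until $t=\log n/\Phi(v)$. The last survivor then passes a fraction $\varepsilon$ of its residual to each other example, and the competition restarts. The decay per epoch over this cycle is $v\rho+\Phi(v)/p$. Differentiation gives the identity
\begin{align}\label{var}
\min_{0<v<1}\big\{v\rho+\Phi(v)/p\big\}=\gamma,\qquad\text{attained at } v_*=a^p .
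\end{align}
We write $\theta_*=1/\Phi(v_*)$, so that the best cycle lasts $\theta_*\log n$ epochs. Note that $v_*\rho<\gamma$.

\section{Proofs}
We use the coordinates $\al=K^{-1}\rr$. A visit to example $i$ replaces $\al$ by $\al-\eta r_i\e_i$. It changes only the $i$-th coordinate, which becomes $b\alpha_i-\eta(E\al)_i$. With $\|\al\|_K^2=\al^\top K\al$, we have
\begin{align}\label{energy}
\|\al-\eta r_i\e_i\|_K^2=\|\al\|_K^2-\eta(2-\eta K_{ii})r_i^2 .
\end{align}
The quantities $\|\al\|$, $\|\al\|_K$ and $\|\rr\|$ agree up to factors $1+O(\kappa)$. Hence any product of steps has operator norm at most $2$, whether it acts on $\al$ or on $\rr$.

We first work in continuous time. Example $i$ is visited at the jumps of a rate-one Poisson process $N_i$, and these clocks are independent. We write $\al(t)$ and $\rr(t)$ for the resulting processes and $\G$ for the generator.

\subsection{Basic Estimates}
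Define $q=q_n$ by $\kappa n^{1/q-1/2}=1/\log n$. Then $q\to p$, so $\|\uu\|_q=n^{o(1)}\|\uu\|_p$ uniformly in $\uu$.

\begin{lem}\label{lem:mom}
Uniformly in $\uu$, $\|K\uu\|_q=(1+o(1))\|\uu\|_q$. There is $\zeta=o(1)$ such that, for all $\al$ and $J\subset[n]$,
\begin{align}\label{frac}
\sum_{i\in J}|b\alpha_i-\eta(E\al)_i|^q\le a^q\sum_{i\in J}|\alpha_i|^q+\zeta\|\al\|_q^q .
\end{align}
Consequently $\G\|\al\|_q^q\le-q\gamma_n\|\al\|_q^q$, where $\gamma_n=(1-a^q-\zeta)/q\to\gamma$. If $T=O(\log n)$, then w.h.p.\ $\|\rr(T)\|_p\lesssim e^{-\gamma T}\|\rr(0)\|_p$.
\end{lem}
\begin{proof}
Since $q<2$, we have $\|E\uu\|_q\le n^{1/q-1/2}\kappa\|\uu\|\le\|\uu\|_q/\log n$. For $\xi>0$,
\begin{align}\label{elem}
|x+y|^q\le(1+\xi)|x|^q+(1+1/\xi)|y|^q ,
\end{align}
by the case $q=2$ and the subadditivity of $t^{q/2}$. Taking $\xi=(\log n)^{-q/2}$ proves the first two claims. The bound on the generator is \eqref{frac} with $J=[n]$, and Markov's inequality gives the last claim.
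\end{proof}

Let $X_i(t)=b^{N_i(t)}\alpha_i(0)$, with $0^0=1$, be the process without interaction. Let $\rr^{[j]}$ be the residual process with clock $j$ switched off. It is independent of $N_j$.

\begin{lem}\label{lem:weak}
For all $t\ge0$ and $0<\omega\le1$,
\begin{align}
\Ex\|\al(t)-\X(t)\|^2&\le C\kappa^2\|\al(0)\|^2,\label{dec}\\
\sum_j\Ex\sup_{t\le\omega}\big|r_j^{[j]}(t)-r_j(0)\big|^2&\le C\omega\kappa^2\|\rr(0)\|^2.\label{short}
\end{align}
\end{lem}
\begin{proof}
Let $\z=\al-\X$. Since $a<1$,
\[
\G\|\z\|^2=\|b\z-\eta E\al\|^2-\|\z\|^2\le-c\|\z\|^2+C\kappa^2\|\al(0)\|^2,
\]
which gives \eqref{dec}.

The event $N_j(\omega)=0$ has probability at least $1/e$ and is independent of $\rr^{[j]}$. On it, $r_j^{[j]}(t)-r_j(0)$ equals, for $t\le\omega$,
\[
\big(E(\al(t)-\al(0))\big)_j=-\eta\int_0^t(E\rr(u))_j\,du-\eta\sum_iE_{ji}\int_0^tr_i(u-)\,(dN_i(u)-du).
\]
Apply Cauchy--Schwarz to the first term and Doob's inequality to the second, and sum over $j$. The left side of \eqref{short} is then at most
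\[
C\int_0^\omega\Ex\Big[\omega\|E\rr(u)\|^2+\sum_ir_i(u)^2\|E\e_i\|^2\Big]du\le C\omega\kappa^2\|\rr(0)\|^2.\qedhere
\]
\end{proof}

The next lemma supplies many residuals of relative size $\varepsilon$.

\begin{lem}\label{lem:seed}
Let $c_1=c_0^2/32$ and $h=c_1\varepsilon\|\al(0)\|$. At least one of the following holds:
\begin{itemize}
\item[(A)] $\al(0)$ is $(c_1n,h)$-spread;
\item[(B)] at least $c_1n$ indices $j$ satisfy $|\alpha_j(0)|<h$ and $|r_j(0)|\ge3h$.
\end{itemize}
In case (A), $\rr(\log\log n)$ is w.h.p.\ $(cn/\log n,h/2)$-spread.
\end{lem}
\begin{proof}
Write $\al=\al(0)$ and assume $\|\al\|=1$. If (A) fails, then $\al$ is within distance $h\sqrt n\le\kappa$ of a vector with fewer than $c_1n$ nonzero coordinates. Assumption~\ref{ass} gives $\|E\al\|_1\ge c_0n\varepsilon/2$. The set $J=\{j:|(E\al)_j|\ge c_0\varepsilon/4\}$ therefore satisfies
\[
c_0n\varepsilon/4\le\sum_{j\in J}|(E\al)_j|\le\sqrt{|J|n}\,\varepsilon ,
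\]
so $|J|\ge2c_1n$. Since $\rr=\al+E\al$ and $c_0\varepsilon/4\ge4h$, (B) follows.

In case (A), let $\tau=\log\log n$ and $J_0=\{j:|\alpha_j|\ge h,\ N_j(\tau)=0\}$. W.h.p.\ $|J_0|\ge c_1ne^{-\tau}/2$. Let $E^\circ$ be the off-diagonal part of $E$, so $\|E^\circ\|\le2\kappa$. For $j\in J_0$,
\[
r_j(\tau)-K_{jj}\alpha_j=(E^\circ\X(\tau))_j+\big(E(\al(\tau)-\X(\tau))\big)_j .
\]
The first term on the right is independent of $N_j$, and $\Ex\|\X(\tau)\|^2=e^{-(1-a^2)\tau}$. By \eqref{dec},
\[
\Ex\sum_{j\in J_0}(r_j(\tau)-K_{jj}\alpha_j)^2\le C\kappa^2e^{-\tau}e^{-(1-a^2)\tau}+C\kappa^4=o(ne^{-\tau}h^2).
\]
Thus w.h.p.\ all but $o(ne^{-\tau})$ indices in $J_0$ have $|r_j(\tau)|\ge h/2$.
\end{proof}

\subsection{Ruling Out Cancellation}
In this subsection $\eta\ne1$, $v\in(0,1)$ is a constant with $v\rho<\gamma$, and $\Delta=(\log n)^{2/3}$. We first show that a perturbation of a rarely visited example evolves as though there were no interaction.

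\begin{lem}\label{lem:slow}
Let $T=O(\log n)$ and $\al(0)=\e_j$. Fix the visits to $j$ so that $|N_j(t)-vt|\le2\Delta$ on $[0,T]$, and let the other clocks be Poisson. Then w.h.p.\ $r_j(T)=(1+o(1))b^{N_j(T)}$, uniformly over $j$ and the fixed visits.
\end{lem}
\begin{proof}
Let $Y=\sum_{i\ne j}|\alpha_i|^q$, and let $\sigma$ be the first time at which $|\alpha_j(t)|>2a^{N_j(t)}$. This can only be a visit to $j$. Such visits do not change $Y$, and between them \eqref{frac} gives $\G Y\le-q\gamma_nY+|\alpha_j|^q$. Hence, for $t\le T$,
\[
\Ex[Y(t)\one\{\sigma\ge t\}]\le4\int_0^te^{-q\gamma_n(t-u)}a^{qN_j(u)}\,du\lesssim a^{qN_j(t)}.
\]
The last step uses $a^{N_j(u)-N_j(t)}\le e^{v\rho(t-u)+4\rho\Delta}$ and $v\rho<\gamma_n$.

Apply Markov's inequality at $T$ and at each of the $O(\log n)$ visits to $j$. W.h.p., at each such time $t\le\sigma$ we have $Y(t)^{1/q}\le\kappa^{-1/2}a^{N_j(t)}$, and therefore
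\[
|(E\al(t-))_j|\le\kappa\big(|\alpha_j(t-)|+Y(t)^{1/q}\big)\le C\kappa^{1/2}a^{N_j(t)} .
\]
Each visit up to and including $\sigma$ thus changes $\alpha_j/b^{N_j}$ by $O(\kappa^{1/2})$. The total change is $o(1)$, so $\sigma>T$ and $\alpha_j(T)=(1+o(1))b^{N_j(T)}$. Finally, $r_j(T)-\alpha_j(T)=(E\al(T))_j=O(\kappa^{1/2}a^{N_j(T)})$.
\end{proof}

The following lemma is the main step. It requires no control of the large residuals that appear elsewhere during $[0,T]$.

\begin{lem}\label{lem:transport}
Let $\rr(0)$ be $(m,h)$-spread with $\sqrt m\,h\gtrsim\kappa\|\rr(0)\|$. Let $1\le T=O(\log n)$ satisfy $me^{-\Phi(v)T}\ge n^c$. Then w.h.p.\ $\rr(T)$ is
\[
\big(n^{-o(1)}me^{-\Phi(v)T},\ n^{-o(1)}he^{-v\rho T}\big)\text{-spread}.
\]
\end{lem}
\begin{proof}
Choose $\omega=n^{-o(1)}\le1$ with $\omega\kappa^2\|\rr(0)\|^2=o(mh^2)$. By \eqref{short}, there is a set $J$ of at least $m/2$ indices on which, uniformly,
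\begin{align}\label{quiet}
|r_j(0)|\ge h,\qquad \Ex\sup_{t\le\omega}|r_j^{[j]}(t)-r_j(0)|^2=o(h^2).
\end{align}
Let $A_j$ be the event that $|N_j(t)-N_j(\omega)-v(t-\omega)|\le\Delta$ for all $t\in[\omega,T]$. Put $\bar N=N_j(T)-N_j(\omega)$. For a clock of rate $v$, $A_j$ holds w.h.p.\ by Doob's inequality. The density of the rate-one law on $(\omega,T]$ with respect to the rate-$v$ law is $e^{-(1-v)(T-\omega)}v^{-\bar N}$. Therefore $\Pb(A_j)=n^{o(1)}e^{-\Phi(v)T}$.

Fix $j\in J$ and an integer $Q\ge1$. We couple $Q+1$ runs. They share the other clocks, and they share clock $j$ on $(\omega,T]$, conditioned on $A_j$. Draw $t_1,\dots,t_Q$ independently and uniformly from $[0,\omega]$. In run $l\in\{0,\dots,Q\}$, the visits to $j$ during $[0,\omega]$ are $t_1,\dots,t_l$. Run $l$ has the law of the original process conditioned on
\[
A_{j,l}=A_j\cap\{N_j(\omega)=l\}.
\]
Let $R_l$ be its value of $r_j(T)$.

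\emph{The initial window.} Visits to examples other than $j$ map the vector $\al=\e_j$ to a vector of norm at most $2$ whose $j$-th coordinate is $1$. The $j$-th residual of that vector is $1+O(\kappa)$. By linearity, in each run and for $t\le\omega$,
\[
r_j(t)=r_j^{[j]}(t)-\eta\sum_{\text{visits }u\le t\text{ to }j}(1+O(\kappa))\,r_j(u-).
\]
By \eqref{quiet} and induction over the at most $Q$ visits, w.h.p.\ $r_j(t)=(b^{N_j(t)}+o(1))r_j(0)$ on $[0,\omega]$ in every run.

\emph{Comparing the runs.} Runs $l$ and $l-1$ differ only by the perturbation $-\eta r_j(t_l-)\e_j$ of $\al$ at time $t_l$. Given the visits to $j$, Lemma~\ref{lem:slow} applies to the evolution of this perturbation. Run $l$ has $l-1+\bar N$ visits to $j$ other than $t_l$, and each contributes a factor $b$, whether it comes before or after $t_l$. So w.h.p.\ $R_l-R_{l-1}=-\eta\,r_j(0)b^{\bar N}(b^{l-1}+o(1))$. Summing gives
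\[
R_l=R_0+r_j(0)\,b^{\bar N}\big(b^l-1+o(1)\big),\qquad 0\le l\le Q .
\]
The numbers $1,b,\dots,b^Q$ are distinct, with some minimum gap $g_Q>0$. Put $h'=\frac13g_Qha^{vT+\Delta}$. Whatever the value of $R_0$, w.h.p.\ at most one $l$ has $|R_l|<h'$. Thus $\sum_l\Pb(|R_l|<h')\le1+o(1)$, and some deterministic $l(j)\le Q$ satisfies
\[
\Pb\big(|r_j(T)|<h'\ \big|\ A_{j,l(j)}\big)\le2/Q .
\]

\emph{Counting.} The events $A_{j,l(j)}$, $j\in J$, are independent. The sum $W$ of their probabilities satisfies $W\gtrsim me^{-\Phi(v)T}$, since $\omega^Q=n^{-o(1)}$. In particular $W\to\infty$, so w.h.p.\ at least $W/2$ of them occur. By Markov's inequality, with probability at least $1-8/Q$, at most $W/4$ of those that occur have $|r_j(T)|<h'$. Hence $\rr(T)$ is $(W/4,h')$-spread with probability at least $1-8/Q-o(1)$. Since $Q$ is arbitrary, the lemma follows.
\end{proof}

\begin{lem}\label{lem:cycle}
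Let $\rr(0)\neq0$ be arbitrary. In (a) and (b), let $T=(\theta+o(1))\log n$ for a constant $\theta>0$.
\begin{itemize}
\item[(a)] If $\theta\Phi(v)<1$, then w.h.p.\ $\rr(T)$ is $\big(n^{1-\theta\Phi(v)-o(1)},\,n^{-1/p-\theta v\rho-o(1)}\|\rr(0)\|\big)$-spread.
\item[(b)] If $|\theta-\theta_*|\le c$, then w.h.p.\ $\|\rr(T)\|_\infty\gtrsim n^{-\gamma\theta-C(\theta-\theta_*)^2}\|\rr(0)\|$.
\item[(c)] For each $\delta>0$ and each sufficiently large constant $S$, w.h.p.\ $\|\rr(S\log n)\|_\infty\ge n^{-\gamma S-\delta}\|\rr(0)\|_p$.
\end{itemize}
\end{lem}
\begin{proof}
(a) By Lemma~\ref{lem:seed}, the residual is w.h.p.\ $(cn/\log n,c\varepsilon\|\rr(0)\|)$-spread at time $0$ in case (B), or at time $\log\log n$ in case (A). Since $\sqrt n\,\varepsilon=\kappa$, Lemma~\ref{lem:transport} applies from that time.

(b) Near $\theta_*$, the equation $\theta\Phi(v)=1$ has a smooth solution $v(\theta)$ with $v(\theta_*)=v_*$ and $v(\theta)\rho<\gamma$. Let $v\downarrow v(\theta)$ in (a). The exponent $1/p+\theta v\rho$ tends to $\theta[v(\theta)\rho+\Phi(v(\theta))/p]$. By \eqref{var}, this is at most $\gamma\theta+C(\theta-\theta_*)^2$.

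(c) Choose $m$ to maximize $m|\rr(0)|_{(m)}^p$, and let $h=|\rr(0)|_{(m)}$. Then $\|\rr(0)\|_p^p\le(1+\log n)mh^p$, and so
\[
\sqrt m\,h\gtrsim n^{1/2-1/p}\|\rr(0)\|_p\gtrsim\kappa\|\rr(0)\|.
\]
Let $\xi=p\delta/8$. If $m\le n^{2\xi}$, put $T_0=0$. Otherwise put $T_0=\theta_*\log(m/n^\xi)$ and apply Lemma~\ref{lem:transport} with $v=v_*$. By \eqref{var}, in both cases w.h.p.
\[
\|\rr(T_0)\|\gtrsim n^{-\delta/4}e^{-\gamma T_0}\|\rr(0)\|_p .
\]
Divide $[T_0,S\log n]$ into $g=\lfloor(S-T_0/\log n)/\theta_*\rfloor\ge S/\theta_*-2$ intervals of equal length $\theta\log n$. Then $|\theta-\theta_*|\le\theta_*/g$. By passing to subsequences, we may assume that $g$ is constant and $\theta$ converges. Applying (b) on each interval loses a total factor $n^{-C\theta_*^2/g-o(1)}$ relative to the rate $\gamma$. This factor exceeds $n^{-\delta/2}$ when $S$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}
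We prove the claims for $\rr(T)$ when $T/\log n\to\infty$, and then return to discrete time.

\emph{Step 1: comparison of norms.} Restart at time $T-S\log n$, and apply Lemma~\ref{lem:mom} and Lemma~\ref{lem:cycle}(c) with durations $S\log n$ and $(S-\theta)\log n$. Since $S$ can be arbitrarily large, for each fixed $\theta>0$ we have w.h.p.
\begin{align}\label{norms}
\|\rr(T)\|_p\lesssim\|\rr(T)\|_\infty,\qquad \|\rr(T)\|=n^{-\gamma\theta+o(1)}\|\rr(T-\theta\log n)\| .
\end{align}

\emph{Step 2: parts (i) and (ii).} By \eqref{norms}, $|\rr(T)|_{(m)}\le m^{-1/p}\|\rr(T)\|_p\lesssim m^{-1/p}\|\rr(T)\|$ for all $m$. For the converse, fix $x\in(0,1)$. Apply Lemma~\ref{lem:cycle}(a) from time $T-\theta\log n$, with $v=v_*$ and $\theta=(1-x)\theta_*$. By \eqref{var} and \eqref{norms}, w.h.p.\ $\rr(T)$ is
\[
\big(n^{x-o(1)},\ n^{-x/p-o(1)}\|\rr(T)\|\big)\text{-spread}.
\]
Using arbitrarily fine finite grids of values of $x$ proves (ii). Letting $x\to1$ also gives $s(\rr(T))\gtrsim n^{2-\beta}$, and $s\ge1$ always. The upper bound in (i) follows from \eqref{norms} and $\|\rr\|_1\le n^{\max(1-1/p,0)}\|\rr\|_p$.

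\emph{Step 3: part (iii).} We show that for each fixed $p_2\in(p,2)$,
\begin{align}\label{tight}
\|\rr(T)\|_{p_2}/\|\rr(T)\|_\infty\quad\text{is bounded in probability.}
\end{align}
This suffices, because $\sum_{m>M}|\rr|_{(m)}^2\le M^{1-2/p_2}\|\rr\|_{p_2}^2$, and because $p_2=1$ is allowed when $\beta>2$. As in the study of competing particles by \citet{RA}, we use a final period of independent evolution.

Let $\tau=\frac{\beta-1}{4\gamma}\log n$ and $\al=\al(T-\tau)$, and rescale so that $\|\al\|_p=e^{\gamma\tau}$. By \eqref{norms} at times $T$ and $T-\tau$, both $\|\rr(T)\|_p$ and $\|\rr(T)\|_\infty$ are w.h.p.\ $n^{o(1)}$. Let $N_j$ now count the visits in $(T-\tau,T]$, and let $X_j=b^{N_j}\alpha_j$. Expectations and tail probabilities below are conditional on $\al$.

We have $\Ex\|\X\|_p^p=1$. By \eqref{dec}, w.h.p.\ $\|\rr(T)-\X\|\lesssim\kappa e^{\gamma\tau}\le n^{-c}$. The inequality $\|\uu\|_{p_2}^{p_2}\le\|\uu\|_\infty^{p_2-p}\|\uu\|_p^p$ then gives $\|\rr(T)-\X\|_{p_2}\le n^{-c}$ w.h.p.

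Fix $p_1\in(p,p_2)$ and let $l_0=\lceil a^{p_1}\tau\rceil$. A Chernoff bound gives
\begin{align}\label{few}
\Ex\sum_j|X_j|^p\one\{N_j\le l_0\}=\Pb\big(\mathrm{Poisson}(a^p\tau)\le l_0\big)\le n^{-c}.
\end{align}
So it remains to treat the independent variables $Z_j=|X_j|\one\{N_j>l_0\}$. Let $\mu(x)=\sum_j\Pb(Z_j>x)$. For $l\ge l_0$ we have $\Pb(N_j=l+1)\le a^{-p_1}\Pb(N_j=l)$. Using \eqref{few} for the term $l=l_0$, we get
\[
\mu(ax)\le a^{-p_1}\big(\mu(x)+n^{-c}x^{-p}\big).
\]
Since $a^{-p}<a^{-p_1}$, the function $\bar\mu(x)=\mu(x)+C_1n^{-c}x^{-p}$ satisfies $\bar\mu(ax)\le a^{-p_1}\bar\mu(x)$ for a large constant $C_1$.

Given $M\ge1$, choose $x$ with $\bar\mu(x)\le M<\bar\mu(ax)$. Then
\[
\Ex\sum_jZ_j^{p_2}\one\{Z_j\le x\}\le\sum_{i\ge0}(a^ix)^{p_2}\bar\mu(a^{i+1}x)\le CMx^{p_2},
\]
and the expected number of $j$ with $Z_j>x$ is at most $M$. So, with probability at least $1-C/M$,
\[
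\|\Z\|_{p_2}^{p_2}\le M^2\big(\|\Z\|_\infty^{p_2}+x^{p_2}\big).
\]
Since $\bar\mu(ax)>M$, either $x^p\le Cn^{-c}$ or $\mu(ax)>M/2$. In the second case, independence gives $\|\Z\|_\infty>ax$ with probability at least $1-e^{-M/2}$. Thus $\|\Z\|_{p_2}/(\|\Z\|_\infty+n^{-c})$ is bounded in probability. As $\|\rr(T)\|_\infty=n^{o(1)}$ w.h.p., \eqref{tight} follows.

\emph{Step 4: discrete time.} Let $T=\min\{k/(2n),\log^2n\}$ and $\omega=n^{-1/3}$. Start the Poisson clocks at iteration $k-\lceil n(T+\omega)\rceil$. Iteration $k$ occurs at a stopping time which, by Chebyshev's inequality, lies w.h.p.\ in $[T,T+2\omega]$. For $t\ge T$, \eqref{frac} and \eqref{elem} give
\[
\G\|\al(t)-\al(T)\|_q^q\le C\big(\|\al(t)\|_q^q+\|\al(T)\|_q^q\big).
\]
At any stopping time in $[T,T+2\omega]$, the ratio $\|\al(t)-\al(T)\|_q^q/\|\al(T)\|_q^q$ therefore has expectation $O(\omega)$. Together with \eqref{norms}, this shows that $\z=\rr_k-\rr(T)$ satisfies $\|\z\|_p\le n^{-c}\|\rr(T)\|_\infty$ w.h.p. Such a perturbation preserves \eqref{tight} and the first part of \eqref{norms}. It also preserves the lower bounds of Step 2, since $|\rr_k|_{(m)}\ge|\rr(T)|_{(2m)}-m^{-1/p}\|\z\|_p$. This proves the theorem. \qed

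\subsection{Proof of Theorem~\ref{thm:rate}}
By \eqref{frac}, $\Ex\|\al_k\|_q^q\le e^{-q\gamma_nk/n}\|\al_0\|_q^q$. Also $\|\al_k\|\le\|\al_k\|_q$ and $\|\al_0\|_q\le n^{1/q}\|\al_0\|$. Markov's inequality gives $\lambda_k\ge2\gamma-o(1)$ w.h.p.\ when $k/(n\log n)\to\infty$. For fixed $n$, the Borel--Cantelli lemma gives $\liminf_k\lambda_k\ge2\gamma_n$ almost surely. It remains to prove the opposite bounds.

\emph{One step.} Let $D_k=\log(\|\al_k\|_K/\|\al_{k+1}\|_K)\ge0$ and $i=i_k$. By \eqref{energy}, $e^{-2D_k}=1-x$ with $0\le x\le4r_{k,i}^2/\|\rr_k\|^2$.

If $\eta\neq1$, the Cauchy--Schwarz bound $r_i^2\le K_{ii}\|\al\|_K^2$ gives $1-x\ge(1-\eta K_{ii})^2\ge a^2/4$. If $\eta=1$ and $k\ge1$, then $r_{k,j}=0$ for $j=i_{k-1}$. Either $i=j$ and $x=0$, or
\[
r_{k,i}^2=\big((\e_i-K_{ij}\e_j)^\top K\al_k\big)^2\le(1-K_{ij}^2)\|\al_k\|_K^2,
\]
so that $1-x\ge n^{-2C}$. The convexity of $-\log(1-x)$ now gives
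\begin{align}\label{step}
D_k\le B\,r_{k,i_k}^2/\|\rr_k\|^2,
\end{align}
where $B$ is a constant for $\eta\ne1$ and a constant multiple of $\log n$ for $\eta=1$. The right side is at most $B$ and has conditional mean $B/n$. Hence the sum of the $D_k$ over a block of $O(n\log n)$ iterations has conditional second moment $O(B^2\log^2n)$.

When $\eta=1$, we start the blocks at $k=1$. This is harmless, because $D_0\le\log2$ for all but $O(1)$ choices of $i_0$, and $D_0<\infty$ on $\{\rr_1\ne0\}$.

\emph{One block.} We claim that for a suitable $T$ of order $\log n$, uniformly in $\al(0)$,
\begin{align}\label{block}
\|\al(T)\|\gtrsim e^{-\gamma T}\|\al(0)\|\quad\text{with probability }1-o(B^{-2}).
\end{align}
For $\eta\ne1$, this is Lemma~\ref{lem:cycle}(b) with $T=\theta_*\log n$.

For $\eta=1$, let $T=\log n-5\log\log n$ and $\omega=(\log n)^{-3}$, and take $h$ from Lemma~\ref{lem:seed}. We show that $\al(\omega)$ is $(c\omega n,h)$-spread with probability $1-O(\omega)$. In case (A) this holds because unvisited coordinates do not move. In case (B), at least $c\omega n$ of the indices given by the lemma are visited exactly once in $[0,\omega]$, except with probability $e^{-c\omega n}$. If the visit to such an index $j$ is at time $t$, then
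\[
\alpha_j(\omega)=\alpha_j(0)-r_j^{[j]}(t).
\]
This has modulus at least $h$ unless $\sup_{t\le\omega}|r_j^{[j]}(t)-r_j(0)|>h$. By \eqref{short} and the independence of $\rr^{[j]}$ and $N_j$, the expected number of these exceptions is $O(\omega^2n)$. Markov's inequality gives the asserted spread.

Given this spread, one of the large coordinates is unvisited during $(\omega,T]$, except with probability $\exp(-c\omega ne^{-T})=\exp(-c\log^2n)$. Then $\|\al(T)\|\ge h$. Since $\gamma=1/p$, this proves \eqref{block}.

\emph{Many blocks.} Let $k_*=\lfloor n(T-1)\rfloor$. At least $k_*$ visits occur by time $T$, except with probability $O(T/n)$. By \eqref{block} and the monotonicity of $\|\al\|_K$, the sum $\Lambda$ of $k_*$ consecutive $D_k$ is at most $(\gamma+\delta_n')T$ with conditional probability $1-o(B^{-2})$, where $\delta_n'\to0$. Cauchy--Schwarz gives, uniformly in the past,
\[
\Ex\big[(\Lambda-(\gamma+\delta_n')T)_+\ \big|\ \text{past}\big]=o(T).
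\]
Sum over $\lceil k/k_*\rceil$ blocks. Markov's inequality gives $\lambda_k\le2\gamma+o(1)$ w.h.p.\ when $k/k_*\to\infty$. For fixed $n$, the strong law for martingale differences with bounded variances gives $\limsup_k\lambda_k\le2\gamma+\delta_n$ almost surely, with $\delta_n\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:wor}}
We use triangular truncation, as in \citet{OZ}. Relabel the examples in the order in which one epoch visits them, and let $E_-$ be the strictly lower triangular part of $E$. The epoch maps $\al$ to the vector $\al'$ satisfying
\[
\al'=b\al-\eta\big(E_-\al'+(E-E_-)\al\big).
\]
Dyadic splitting writes $E_-$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $E$ with disjoint rows and columns. Hence $\|E_-\|\le\kappa\lceil\log_2n\rceil$ and $\|\al'-b\al\|\le C\kappa\log n\,\|\al\|$. This gives the rate. Iterating also gives
\[
\|b^{-t}\al_{nt}-\al_0\|\le\big((1+C\kappa\log n)^t-1\big)\|\al_0\|.
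\]
If $t\kappa\log n\to0$, it follows that $\|b^{-t}\rr_{nt}-\rr_0\|=o(\|\rr_0\|)$. The ratio $\|\rr\|_1/(\sqrt n\|\rr\|)$ therefore changes by $o(1)$. \qed

\section{Conclusions}
In overparameterized least squares, sampling with replacement produces sparse residuals of the kind assumed by \citet{XQLJ}. One exponent, $\beta=\log d/\log n$, determines their sparsity, the power law of the sorted losses, and the gap between the typical and expected convergence rates. A few examples can dominate the loss even when all examples are statistically identical.

Our results concern the training residuals and make no claim about the population risk. They describe any given iteration after many more than $\log n$ epochs, whereas \citet{XQLJ} assume sparsity from the second epoch onward. We have not determined the shape of the residuals at $\eta=1$, the size of the $o(1)$ terms, or the behavior when $d$ is proportional to $n$.

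\appendix
\section{Results for Non-Convex Least Squares}\label{app:nc}
We now allow $f$ to be nonlinear in $\w$. The condition below holds in the lazy regime~\citep{COB} and close to an interpolating solution. The conclusions hold for arbitrarily long runs, even when the residual is far smaller than the error of linearizing at $\w_0$.

\begin{thm}[Non-Convex Models]\label{thm:nc}
Let $\eta\ne1$, let the Gram matrix at $\w_0$ satisfy Assumption~\ref{ass}, and let each $\nabla f(\cdot;\x_i)$ be $H$-Lipschitz. There is $A=A(\beta,\eta)$ with the following property. If $\rr_0\neq0$, $H\|\rr_0\|\le n^{-A}$ and $k/(n\log n)\to\infty$, then the iterates \eqref{sgd} satisfy all conclusions of Theorem~\ref{thm:sparse}, and $\lambda_k\to\lambda$ in probability.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:nc}}
\emph{Confinement.} Let $\mathcal B$ be the ball of radius $n\|\rr_0\|$ around $\w_0$, and let $K(\w)$ be the Gram matrix at $\w$. The Jacobian of $\rr(\cdot)$ is $\sqrt nH$-Lipschitz. On $\mathcal B$ it has norm at most $2$, and
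\[
\|\rr(\w)\|\le3n\|\rr_0\|,\qquad\|K(\w)-K\|\le4n^{3/2-A}.
\]
For large $A$, these matrices satisfy Assumption~\ref{ass} uniformly, with $c_0/2$ in place of $c_0$. By Taylor's formula, a step from $\mathcal B$ differs from \eqref{lin} by $O(n^{3/2-A}\|\rr_k\|)$.

Keep $\al=K^{-1}\rr$. For large $A$ and $\w_k\in\mathcal B$, we obtain from \eqref{energy}, \eqref{frac}, \eqref{step}, and \eqref{elem} with $\xi=n^{-2}$ that
\begin{align*}
\Ex\big[\|\al_{k+1}\|_K^2\mid\w_k\big]&\le(1-c/n)\|\al_k\|_K^2,\\
\Ex\big[\|\al_{k+1}\|_q^q\mid\w_k\big]&\le\big(1-(q\gamma-o(1))/n\big)\|\al_k\|_q^q,\\
D_k&\le B\,r_{k,i_k}^2/\|\rr_k\|^2+1/n .
\end{align*}
By the first bound, the expected length of the path up to its exit from $\mathcal B$ is at most
\[
Cn^{-1/2}\sum_k(1-c/n)^{k/2}\|\rr_0\|\le C\sqrt n\,\|\rr_0\|.
\]
So w.h.p.\ the path never leaves $\mathcal B$. The second bound then gives $\lambda_k\ge\lambda-o(1)$ w.h.p.

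\emph{Linearizing again.} Start at any $\w\in\mathcal B$ with residual $\rr$. Compare the true residuals $\rr'_l$ with the iterates $\widetilde\rr_l$ of \eqref{lin} for the matrix $K(\w)$ and the same indices. We claim that
\begin{align}\label{relin}
\|\rr'_l-\widetilde\rr_l\|\le n^5H\|\rr\|^2\le3n^{6-A}\|\rr\|,\qquad l\le n^2 .
\end{align}
As long as this holds, $\|\rr'_l\|\le3\|\rr\|$, and the parameters stay within $Cn^2\|\rr\|$ of $\w$. Each step then differs from the linear one by at most $Cn^{5/2}H\|\rr\|^2$. Products of linear steps have norm at most $2$, so these errors add up to at most $Cn^{9/2}H\|\rr\|^2$. This proves \eqref{relin} by induction.

For $A>\gamma\theta_*+8$, the error in \eqref{relin} is negligible in the estimate for one block of $k_*$ iterations. Set the block sum to zero for the block in which the path leaves $\mathcal B$ and for all later blocks. The summation in the proof of Theorem~\ref{thm:rate} then gives $\lambda_k\le\lambda+o(1)$ w.h.p.

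\emph{Shape of the residuals.} Let $S_n=\min\{(k/(n\log n))^{1/2},\log n\}$ and $l=\lfloor S_nn\log n\rfloor$. Then $S_n\to\infty$ and $l\le\min\{k/2,n^2\}$. W.h.p.,
\[
0<\|\rr_{k-l}\|\le n^{-cS_n^2}\|\rr_0\|.
\]
Linearize at $\w_{k-l}$. Theorem~\ref{thm:sparse} applies to $\widetilde\rr_l$, and Theorem~\ref{thm:rate} gives $\|\widetilde\rr_l\|\ge n^{-2\gamma S_n}\|\rr_{k-l}\|$ w.h.p. By \eqref{relin},
\[
\|\rr_k-\widetilde\rr_l\|\le n^{5+2\gamma S_n-cS_n^2}\|\widetilde\rr_l\|.
\]
This relative error is smaller than every fixed negative power of $n$, so the conclusions of Theorem~\ref{thm:sparse} pass to $\rr_k$. \qed

\section{Verifying the Assumptions}\label{app:ex}
\begin{prop}\label{prop}
Let $\x_1,\dots,\x_n$ be independent and uniform on the unit sphere of $\R^d$, where $d=n^{\beta+o(1)}$ and $\beta>1$.
\begin{itemize}
\item[(a)] For $f(\w;\x)=\langle\w,\x\rangle$, Assumption~\ref{ass} and the additional conditions of Theorem~\ref{thm:rate} for $\eta=1$ hold w.h.p.
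\item[(b)] Let $f(\w;\x)=m^{-1/2}\sum_{l\le m}\xi_l\,\psi(\langle\w^{(l)},\x\rangle)$, with fixed independent random signs $\xi_l$ and independent standard Gaussian initial weights $\w^{(l)}$. Suppose that the labels, $\psi'$ and $\psi''$ are bounded, and that $\Ex\psi'(g)^2=1$ and $\Ex\psi'(g)\ne0$ for $g\sim\mathcal N(0,1)$. For each $A$ there is $A'$ such that, if $m\ge n^{A'}$, then w.h.p.\ Assumption~\ref{ass} holds and $H\|\rr_0\|\le n^{-A}$.
\end{itemize}
\end{prop}

\subsection{Proof of Proposition~\ref{prop}}
(a) Write $\x_i=\mathbf g_i/\|\mathbf g_i\|$ with $\mathbf g_i\sim\mathcal N(0,I/d)$, and let $\Gamma$ be the Gram matrix of the $\mathbf g_i$. The singular values of a $d\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$~\citep{DSz}. So w.h.p.\ $\|\Gamma-I\|\le C\sqrt{n/d}$. On this event $\|\mathbf g_i\|=1+O(\sqrt{n/d})$ for all $i$, and $\kappa\le C\sqrt{n/d}$.

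For the lower bound we use a standard $\ell_1$ embedding argument (see \citealp{PV}). Fix $J\subset[n]$ of size $l=\lfloor cn\rfloor$ and condition on $(\mathbf g_i)_{i\in J}$. For $\uu$ supported on $J$,
\[
\big((\Gamma\uu)_j\big)_{j\notin J}=d^{-1/2}G\mathbf y .
\]
Here $G$ is an $(n-l)\times l$ standard Gaussian matrix, and $\mathbf y$ represents $\sum_iu_i\mathbf g_i$ in an orthonormal basis of the span of $(\mathbf g_i)_{i\in J}$. On the event above, $\|\mathbf y\|\ge\|\uu\|/2$. Symmetrization and the contraction principle give
\[
\Ex\inf_{\|\mathbf y\|=1}\|G\mathbf y\|_1\ge(n-l)\sqrt{2/\pi}-2\sqrt{nl}\ge n/2
\]
for small $c$. The infimum is a $\sqrt n$-Lipschitz function of $G$, so it is at least $n/4$ except with probability $e^{-n/32}$. For small $c$ there are at most $e^{n/64}$ sets $J$, and a union bound applies.

Normalizing the $\mathbf g_i$ rescales rows and columns by factors $1+o(1)$. Hence w.h.p.\ $\|E\uu\|_1\ge n\|\uu\|/(9\sqrt d)$ for all $\uu$ with at most $l$ nonzero coordinates. This implies $\kappa\ge\frac19\sqrt{n/d}$, and both parts of Assumption~\ref{ass} follow. Finally, $K_{ii}=1$, and $\sqrt d\,K_{ij}$ has a uniformly bounded density for $i\neq j$. Thus w.h.p.\ $|K_{ij}|\ge n^{-3}d^{-1/2}$ for all $i,j$.

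(b) Let $t_{ij}=\langle\x_i,\x_j\rangle$. Let $\varphi(t)=\Ex\psi'(g)\psi'(g')$ for standard Gaussians $g,g'$ with correlation $t$. By Hoeffding's inequality, w.h.p.\ $K_{ij}=t_{ij}\varphi(t_{ij})+O(m^{-1/3})$ for all $i,j$. The Hermite expansion of $\psi'$ shows that $\varphi$ is a power series with nonnegative coefficients summing to one. In particular $|\varphi(t)-\varphi(0)|\le|t|$, while $\varphi(0)=(\Ex\psi'(g))^2>0$.

W.h.p.\ $\max_{i\ne j}t_{ij}^2=O(\log n/d)$. If $E_0$ denotes the matrix $E$ of part (a), then
\[
\|K-I-\varphi(0)E_0\|=O\big(n\log n/d+nm^{-1/3}\big)=o\big(\sqrt{n/d}\big)
\]
for large $A'$. Assumption~\ref{ass} follows from (a). Lastly, $H=O(m^{-1/2})$ and $\Ex\|\rr_0\|^2=O(n)$, so w.h.p.\ $H\|\rr_0\|\le n^{-A}$ when $A'$ is large. \qed

\end{document}
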